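# THE EXACT CONVERGENCE REGION AND SHARP RATES OF THE TWO-STEP INERTIAL FORWARD-BACKWARD SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward method with two constant inertial parameters $\theta,\delta$ and a constant step size $\lambda$, applied to solvable inclusions with an $\alpha$-co-coercive and a maximal monotone operator in real Hilbert spaces. For arbitrary $\theta,\delta\in\mathbb R$ and $\lambda>0$, we give an explicit condition that is necessary and sufficient for weak convergence on all such problems from all initial points. At every admissible triple, the worst-case last-iterate residual has exact order $k^{-1/(2r)}$, where $r$ is an explicit integer that equals $1$ outside one algebraic surface. The region contains triples that cannot be obtained from averagedness of the forward-backward operator and, with negative inertia, steps larger than $2\alpha$. The criterion says that linear problems in the plane decide convergence. For every $\lambda\in(0,2\alpha)$, we show that this principle fails for some method with more inertial terms.

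**Keywords.** Forward-backward splitting; Last-iterate rate; Necessary and sufficient condition; Two-step inertia; Weak convergence.

## 1. Introduction

Let $A:H\to H$ be $\alpha$-co-coercive and let $B:H\to2^H$ be maximal monotone on a real Hilbert space $H$. We consider the inclusion

$$\text{find } x\in H \text{ such that } 0\in Ax+Bx. \tag{1.1}$$

The classical forward-backward method iterates $T=J_\lambda^B(I-\lambda A)$, where $J_\lambda^B=(I+\lambda B)^{-1}$. If (1.1) is solvable, it converges weakly for $0<\lambda<2\alpha$; see [2].

Alvarez and Attouch [1] added the inertial term $\theta(x^k-x^{k-1})$ to the proximal point method. For the forward-backward method with one constant parameter $\theta\in[0,1)$, the results of Lorenz and Pock [11] and of Maulén, Fierro and Peypouquet [12] give convergence when $\lambda(1-\theta)^2<2\alpha(1-3\theta)$. Schemes with longer memory appear in [3, 4], and Iyiola and Shehu [7] treated a two-step inertial proximal point method. Jolaoso, Shehu, Yao and Xu [8] studied

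$$w^k=x^k+\theta(x^k-x^{k-1})+\delta(x^{k-1}-x^{k-2}),\qquad x^{k+1}=J_\lambda^B(w^k-\lambda Aw^k). \tag{1.2}$$

Their main theorem [8, Theorem 3.1] gives weak convergence when $\lambda<2\alpha$, $0\le\theta<1/3$, $\delta\le0$, and several further inequalities hold. It gives no rate.

**Motivation and Innovation.** The proof in [8] uses $A$ and $B$ only through the averagedness of $T$. No refinement of that approach can find the whole convergence region, as Example 4.1 shows. We keep the two operators separate and compare iterates with one another as well as with a solution, using different weights for $A$ and $B$.

Such weights are symmetric Zames–Falb multipliers [17, 16], which Lessard, Recht and Packard [10] brought into optimization. Their finite-horizon use follows the idea of hard factorization [14]. Rotations are standard test operators; see [6] for compositions of averaged maps and [15] for the sharp step size of reflected splittings. Cycles built from harmonics and interpolation occur in [5, 9]. Pasechnyuk-Vilensky and Takáč [13] recently used multipliers and spectral interpolation to characterize convergence of the heavy-ball method on smooth strongly convex functions. Those results do not cover (1.2). The main new point here is that suitable weights for (1.2) exist whenever the planar test is passed, including on the boundary of the region.

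Put $P(z)=z+(1-z)(\theta z+\delta z^2)$. Our contributions are the following.

- Iteration (1.2) converges weakly for all solvable problems (1.1) and all initial points if and only if
$$\lambda\big(|P(z)|-\operatorname{Re}P(z)\big)<2\alpha\big(1-\operatorname{Re}P(z)\big)\quad\text{for all } |z|=1,\ z\ne1. \tag{1.3}$$
- Under (1.3), we determine the sharp exponent of the last-iterate residual. The values $1/2$, $1/4$ and $1/6$ all occur.
- For each $\lambda\in(0,2\alpha)$, some method with more inertial terms satisfies the analogue of (1.3) and still cycles on a solvable problem.

**Organization.** Section 2 collects notation and two lemmas on filters. Section 3 proves the main results. Section 4 gives explicit examples, and Section 5 concludes.

## 2. Preliminaries

We use the following facts from [2].

- $A$ is $\alpha$-co-coercive if and only if $N:=I-2\alpha A$ is nonexpansive.
- In (1.1), $A+B$ is maximal monotone, so its graph is sequentially closed in the weak-strong topology.
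- A nonexpansive map on a subset of $H$ has a nonexpansive extension to $H$ (Kirszbraun), and a monotone operator has a maximal monotone extension.
- If $\mathcal S\ne\emptyset$, $\lim\|x^k-x^*\|$ exists for each $x^*\in\mathcal S$, and all weak sequential cluster points of $\{x^k\}$ lie in $\mathcal S$, then $\{x^k\}$ converges weakly to a point of $\mathcal S$ (Opial).

Let $\mathbb T$ be the unit circle, and let $\int$ denote the normalized integral over it. On $\mathbb T$ we write
$$t=1-\operatorname{Re}z=\tfrac12|1-z|^2\in[0,2].$$

Sequences are indexed by $\mathbb Z$ and are called *causal* if they vanish for $k\le0$. Their norms are $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, and $\langle y,b\rangle_2=\sum_k\langle y^k,b^k\rangle$. The truncation $\Pi_K$ sets the entries with $k>K$ to zero. We put $\hat y(z)=\sum y^kz^k$, with values in the complexification of $H$.

A series $R=\sum R_jz^j$ with summable real coefficients acts on bounded sequences by $(Ry)^k=\sum_jR_jy^{k-j}$. A power series also acts on all causal sequences, and then $\Pi_KR=\Pi_KR\Pi_K$. We write $\Delta=1-z$.

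**Definition 2.1.**

(i) A *multiplier* is a function $U=1+\sum_{j=1}^La_j|1-z^j|^2$ on $\mathbb T$, with $a_j\ge0$.

(ii) A *filter* is a real rational function $Z$ with no zeros or poles in the closed unit disk. It is *dominant* if all Fourier coefficients of $|Z|^2$ with nonzero index are nonpositive.

(iii) Causal sequences $y,b$ form a *monotone pair* if $\langle y^k-y^l,b^k-b^l\rangle\ge0$ for all $k,l\in\mathbb Z$.

By the Fejér–Riesz theorem, each multiplier equals $|Z|^2$ for a dominant polynomial filter $Z$. The next lemma is a version of hard factorization, proved here for completeness.

**Lemma 2.1.** *If $Z$ is a dominant filter and $(y,b)$ is a monotone pair, then $\langle\Pi_KZy,Zb\rangle_2\ge0$ for all $K\ge1$.*

*Proof.* The expression equals $\sum_{k,l=1}^KM_{kl}\langle y^k,b^l\rangle$, where $M_{kl}=\sum_{i\le K}Z_{i-k}Z_{i-l}$. Since $M$ is symmetric, this is
$$\sum_k\Big(\sum_lM_{kl}\Big)\langle y^k,b^k\rangle-\sum_{k<l}M_{kl}\langle y^k-y^l,b^k-b^l\rangle .$$
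It suffices to show that $M$ has nonnegative row sums and nonpositive off-diagonal entries.

Extend $\xi\in[0,1]^K$ by zero and put $\eta=Z^{-1}\Pi_KZ\xi$. Then $\eta^k=\xi^k$ for $k\le K$, and $\eta^k\to0$. Write $|Z|^2=c_0+\sum_{j\ge1}c_j|1-z^j|^2$, with $c_0=Z(1)^2>0$ and $c_j\ge0$. Since $|Z|^2\eta=Z(z^{-1})\Pi_KZ\xi$,
$$c_0\eta^k+\sum_{j\ge1}c_j(2\eta^k-\eta^{k-j}-\eta^{k+j})=\begin{cases}(M\xi)^k,&1\le k\le K,\\0,&k>K.\end{cases}$$
Thus $\eta$ has no positive maximum or negative minimum at an index $k>K$, and so $0\le\eta\le1$. Taking $\xi$ to be a coordinate vector gives $M_{kl}\le0$ for $k\ne l$. Taking $\xi=(1,\dots,1)$ gives nonnegative row sums. □

**Lemma 2.2.** *Let $Z$ be a dominant polynomial filter. For every $\rho<1$ sufficiently close to $1$, the conclusion of Lemma 2.1 also holds with $(1-z)Z/(1-\rho z)$ in place of $Z$.*

*Proof.* Write $U=|Z|^2=\sum_{|i|\le L}U_iz^i$. The $j$-th Fourier coefficient of $U/|1-\rho z|^2$ is
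$$\frac{\rho^{|j|}}{1-\rho^2}\sum_{|i|\le L}U_i\,\rho^{|j-i|-|j|}.$$
As $\rho\to1$, the sum tends to $U(1)>0$ uniformly in $j$. Hence all these coefficients are positive for $\rho$ near $1$. For $\rho<\rho'<1$,
$$U\frac{|1-\rho'z|^2}{|1-\rho z|^2}=\frac{\rho'}{\rho}U-\Big(\frac{\rho'}{\rho}(1-\rho)^2-(1-\rho')^2\Big)\frac{U}{|1-\rho z|^2},$$
and the bracket is positive. So $(1-\rho'z)Z/(1-\rho z)$ is dominant. Apply Lemma 2.1 and let $\rho'\to1$ in the resulting finite sum. □

## 3. Main Results

We allow $m$ inertial terms, since most of the analysis does not depend on their number. Iteration (1.2) is the case $m=2$, $(\theta_1,\theta_2)=(\theta,\delta)$.

**Assumption 3.1.** $A:H\to H$ is $\alpha$-co-coercive, $B:H\to2^H$ is maximal monotone, and $\mathcal S:=(A+B)^{-1}(0)\ne\emptyset$.

**Algorithm 1.**

1. Choose $\theta_1,\dots,\theta_m\in\mathbb R$, $\lambda>0$ and $x^{-m},\dots,x^0\in H$.
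2. For $k\ge0$, compute
$$w^k=x^k+\sum_{i=1}^m\theta_i(x^{k-i+1}-x^{k-i}),\qquad x^{k+1}=J^B_\lambda(w^k-\lambda Aw^k).$$

Define
$$P(z)=z+(1-z)\sum_{i=1}^m\theta_iz^i,\qquad \mu=P'(1)=1-\sum_{i=1}^m\theta_i,\qquad \gamma=\frac{2\alpha}{\lambda}-1>-1,$$
$$h=|P|,\qquad F=1+\gamma(1-\operatorname{Re}P),\qquad \operatorname{res}(x)=\operatorname{dist}(0,Ax+Bx).$$
With $N=I-2\alpha A$, the algorithm is equivalent to
$$w^{k-1}=(Px)^k,\qquad Nw^{k-1}+\gamma w^{k-1}-(1+\gamma)x^k\in2\alpha Bx^k\qquad(k\ge1). \tag{3.1}$$
Condition (1.3) takes the following form.

**Assumption 3.2.** $h<F$ on $\mathbb T\setminus\{1\}$.

In Lemmas 3.1–3.5 and Theorem 3.1, the letters $c,C$ denote positive constants that do not depend on $H,A,B$, the initial points or the iteration index.

**Lemma 3.1.**

(i) *If $z\in\mathbb C\setminus\{0\}$ and $h(z)\ge F(z)$, then $x^k=z^{-k}$ is generated by Algorithm 1 for some linear operators on $\mathbb C=\mathbb R^2$ satisfying Assumption 3.1.*

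(ii) *Assumption 3.2 implies $\operatorname{Re}P<1$ on $\mathbb T\setminus\{1\}$ and $\mu>0$.*

*Proof.* (i) Choose $|\nu|=1$ with $\nu P(z)=h(z)$. Let $A$ and $B$ be multiplication by
$$\frac{1-\nu}{2\alpha}\qquad\text{and}\qquad\frac{h(z)+\gamma P(z)-1-\gamma}{2\alpha}. \tag{3.2}$$
Then $N$ is a rotation. The second number has real part $(h(z)-F(z))/(2\alpha)\ge0$, so $B$ is maximal monotone. Also $0\in\mathcal S$. Since $w^{k-1}=P(z)x^k$, (3.1) holds.

(ii) From $\operatorname{Re}P\le h<F$ we get $(1+\gamma)(1-\operatorname{Re}P)>0$. By the minimum principle, $\operatorname{Re}(1-P)\ge0$ in the unit disk. Near $1$, write $1-P=a(1-z)^j(1+o(1))$ with real $a\ne0$. Inside the disk, $1-z$ can tend to zero with any argument in $(-\pi/2,\pi/2)$. This forces $j=1$ and $\mu=a>0$. □

A *certificate of order $r$*, where $r\ge1$ is an integer, is a pair of multipliers $U,V$ whose ratio $s=V/U$ satisfies
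$$\Psi:=2F-s-\frac{h^2}{s}\ge c\,t^r\quad\text{on }\mathbb T. \tag{3.3}$$
Since $\Psi=2(F-h)-(s-h)^2/s$, a certificate implies Assumption 3.2. We now prove the converse for $m=2$. In that case, direct expansion on $\mathbb T$ gives
$$1-\operatorname{Re}P=tE(t),\qquad F=1+tf(t),\qquad h^2=1+n_0t+n_1t^2,$$
where
$$\begin{gathered}E(t)=1-3\theta-5\delta+(2\theta+10\delta)t-4\delta t^2,\qquad f=\gamma E,\\ n_0=2(\mu^2-E(0)),\qquad n_1=-4\delta(1+\theta).\end{gathered} \tag{3.4}$$

**Lemma 3.2.** *Let $m=2$ and let Assumption 3.2 hold. Let $r$ be the multiplicity of $t=0$ as a root of the polynomial $F^2-h^2$. Then a certificate of order $r$ exists. Moreover, $r\le4$, and $r=1$ unless*
$$\lambda(1-\theta-\delta)^2=2\alpha(1-3\theta-5\delta). \tag{3.5}$$

*Proof.* By assumption, $ct^r\le F-h\le Ct^r$ on $[0,2]$. From (3.4),
$$\frac{2F-1-h^2}{t^2}=\frac{c_0}{t}+\psi(t),\qquad c_0=2f(0)-n_0=2\big((1+\gamma)E(0)-\mu^2\big),$$
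where $\psi$ is affine, and constant if $\delta=0$. Hence $F^2-h^2=c_0t+O(t^2)$. It follows that $c_0\ge0$, and that $r>1$ exactly when (3.5) holds. Together with Lemma 3.1(ii), $c_0\ge0$ gives $E>0$ on $[0,2]$.

We seek a function $s=1+\sigma t$, positive on $[0,2]$, for which $\Psi\ge c(F-h)$. If $\gamma=0$, take $s=1$; then $\Psi=1-h^2\ge F-h$.

Suppose that $\gamma\ne0$. In each case below, we define a function $G$ that is positive on $(0,2]$ and equals $c_0/t$ plus a function continuous on $[0,2]$. We let $\tau$ be a minimizer of $G$ on $[0,2]$, with $G(0)=+\infty$ if $c_0>0$.

*Case 1: $\delta\le0$.* Put
$$G=\frac{F^2-h^2}{t^2}=\frac{c_0}{t}+\psi+f^2,\qquad\sigma=f(\tau),$$
$$G_\sigma=G-(f-\sigma)^2=\frac{2Fs-s^2-h^2}{t^2}=\frac{c_0}{t}+\psi+2\sigma f-\sigma^2.$$
The function $G_\sigma$ is convex, because $\sigma f=\gamma^2E(\tau)E$ is convex.

*Case 2: $\delta>0$.* Put $g=(h-1)/t$, with $g(0)=n_0/2$, and
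$$G=\frac{2(F-h)}{t^2}=\frac{c_0}{t}+\psi+g^2,\qquad\sigma=g(\tau).$$
Since $E(2)=1+\theta-\delta>0$, we have $n_1<0$. Therefore $h^2=(1+k_1t)(1+k_2t)$ with $-1/2\le k_2<0<k_1$.

If $h(2)=0$, then $h$ behaves like a positive multiple of $\sqrt{2-t}$ near $2$, so $2$ does not minimize $G$. Thus $h(\tau)>0$ in all cases, and $g$ is smooth near $\tau$. Since $h$ is the geometric mean of $1+k_1t$ and $1+k_2t$, and $g(0)=(k_1+k_2)/2$, we get $k_2<\sigma<k_1$. In particular, $s>0$ on $[0,2]$. The identity
$$s^2+h^2=s(2+n_0t)-(k_1-\sigma)(\sigma-k_2)t^2$$
shows that
$$G_\sigma:=G-\frac{(g-\sigma)^2}{s}=\frac{\Psi}{t^2}=\frac{c_0}{t}+\psi+n_1+\frac{(k_1-\sigma)(\sigma-k_2)}{1+\sigma t}.$$
This function is again convex.

*Conclusion in both cases.* We have
$$0\le G-G_\sigma\le C(t-\tau)^2. \tag{3.6}$$
So $G$ and $G_\sigma$ have the same value and derivative at $\tau$. By convexity, $\tau$ also minimizes $G_\sigma$. If $G(\tau)>0$, then (3.6) gives $G\le CG_\sigma$.

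If $G(\tau)=0$, then $\tau=c_0=0$ and $\sigma=f(0)=n_0/2\ne0$. When $\delta\ne0$, the formulas above give $G_\sigma''\ge c$, so $G_\sigma\ge ct^2$. When $\delta=0$, they give $G_\sigma=4\sigma\gamma\theta t\ge0$. Here $\theta\ne0$, since otherwise $f$ is constant and $G=G_\sigma\equiv0$. So $G_\sigma\ge ct^2$ again. In either situation, (3.6) gives $G\le CG_\sigma$.

In Case 1, positivity of $2Fs-s^2-h^2$ and of $F$ on $(0,2]$ forces $s>0$. Hence $\Psi\ge c(F-h)\ge ct^r$ in both cases. Also, $s\Psi$ is a nonzero polynomial of degree at most four, and $0\le\Psi\le2(F-h)$. Thus $r\le4$.

It remains to write $s=V/U$. If $\sigma\ge0$, take $U=1$ and $V=s$. If $-1/2<\sigma<0$, put $\kappa=-\sigma/(1+2\sigma)>0$ and take
$$U=1+\kappa t,\qquad V=Us=1+\kappa|\sigma|\,t(2-t)=1+\frac{\kappa|\sigma|}{4}|1-z^2|^2.\qquad\square$$

The next estimate will be applied both to the iterates and to their increments.

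**Lemma 3.3.** *Let $W,Z$ be filters such that $s=|Z/W|^2$ satisfies (3.3). Let $y,v,\zeta$ be causal, with $\|\zeta\|_1<\infty$, and put $u=Py+\zeta$ and $b=v+\gamma u-(1+\gamma)y$. Suppose that*
$$\|\Pi_KWv\|_2\le\|\Pi_KWu\|_2,\qquad\langle\Pi_KZy,Zb\rangle_2\ge0\qquad\text{for all }K\ge1. \tag{3.7}$$
*Then $\|y\|_\infty+\|\Delta^ry\|_2\le C\|\zeta\|_1$, with $C$ independent of $y,v,\zeta$.*

*Proof.* Put
$$Y=\Pi_KZy,\qquad M_K=\max_{k\le K}\|y^k\|,\qquad R_K=(M_K+\|\zeta\|_1)\|\zeta\|_1.$$
Causality and Parseval's identity give $\langle Y,PZy\rangle_2=\langle Y,PY\rangle_2=\int\operatorname{Re}P\,\|\hat Y\|^2$. Hence the second inequality in (3.7) yields
$$\int F\|\hat Y\|^2\le\langle Y,Zv\rangle_2+CR_K.$$
Next,
$$2\langle Y,Zv\rangle_2=2\langle Y,(Z/W)\Pi_KWv\rangle_2\le\int s\|\hat Y\|^2+\|\Pi_KWv\|_2^2.$$
Since $\Pi_KWPy=\Pi_K(WP/Z)Y$, the first inequality in (3.7) gives
$$\|\Pi_KWv\|_2^2\le\|\Pi_KWPy\|_2^2+CR_K\le\int\frac{h^2}{s}\|\hat Y\|^2+CR_K.$$
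The cross terms containing $\zeta$ were bounded by pairing $\ell^1$ with $\ell^\infty$. Combining the three estimates gives $\int\Psi\|\hat Y\|^2\le CR_K$, and so
$$\|\Delta^rY\|_2^2\le CR_K. \tag{3.8}$$

The entry of $\Delta^rY$ with index $K+r$ is $(-1)^r(Zy)^K$. Since $R_K$ is nondecreasing, $\max_{k\le K}\|(Zy)^k\|^2\le CR_K$. The coefficients of $1/Z$ are summable, so $M_K^2\le CR_K$. This gives $M_K\le C\|\zeta\|_1$. Now (3.8) yields $\|\Pi_KZ\Delta^ry\|_2\le C\|\zeta\|_1$. Let $K\to\infty$ and apply $1/Z$. □

**Lemma 3.4.** *Let Assumption 3.1 hold and suppose that a certificate of order $r$ exists. For $x^*\in\mathcal S$, put $D=\max_{-m\le i\le0}\|x^i-x^*\|$. Then the iterates of Algorithm 1 satisfy $\|x^k-x^*\|\le CD$ and*
$$\|x^k-x^{k-1}\|+\operatorname{res}(x^k)\le CD\,k^{-1/(2r)}\qquad(k\ge1). \tag{3.9}$$
*Moreover, the left side of (3.9) is $o(k^{-1/(2r)})$.*

*Proof.* Write $U=|W|^2$ and $V=|Z|^2$ with dominant polynomial filters, and put $d^k=x^k-x^{k-1}$.

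*Step 1: boundedness.* Define causal sequences by setting, for $k\ge1$,
$$y^k=x^k-x^*,\quad u^k=w^{k-1}-x^*,\quad v^k=Nw^{k-1}-Nx^*,\quad b^k=v^k+\gamma u^k-(1+\gamma)y^k. \tag{3.10}$$
By (3.1) and $Nx^*-x^*\in2\alpha Bx^*$, the pair $(y,b)$ is monotone. Since $N$ is nonexpansive, $(u+v,u-v)$ is also a monotone pair. Lemma 2.1 gives (3.7). Moreover $u=Py+\zeta$, where $\zeta$ contains only the contributions of the initial points and $\|\zeta\|_1\le CD$. By Lemma 3.3,
$$\|y\|_\infty+\|\Delta^ry\|_2\le CD. \tag{3.11}$$

*Step 2: later increments are controlled by earlier ones.* Fix $n\ge1$. Define a causal sequence by $\tilde y^k=y^{n+k}-y^n$ for $k\ge1$, and define $\tilde u,\tilde v,\tilde b$ likewise. The pairs $(\tilde y,\tilde b)$ and $(\tilde u+\tilde v,\tilde u-\tilde v)$ are monotone.

By Lemma 2.2, the sequences $\Delta\tilde y,\Delta\tilde u,\Delta\tilde v,\Delta\tilde b$ satisfy (3.7) for the filters $W/(1-\rho z)$ and $Z/(1-\rho z)$, with $\rho$ independent of $n$. These filters give the same ratio $s$. Also $\Delta\tilde u=P\Delta\tilde y+\tilde\zeta$, where $\tilde\zeta^k=\sum_{i\ge k}P_id^{n+k-i}$ for $k\ge1$. Lemma 3.3 gives
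$$\sup_{k\ge n}\|d^k\|\le C\max_{0\le j\le m}\|d^{n-j}\|. \tag{3.12}$$

*Step 3: interpolation.* For an integer $\ell\ge1$, let $S_\ell=(1+z+\dots+z^{\ell-1})/\ell$. Then $1-S_\ell=\Delta R_\ell$, where $R_\ell$ has degree less than $\ell$ and nonnegative coefficients with sum at most $\ell$. We have
$$\Delta=R_\ell^{\,r-1}\Delta^r+\frac{1-z^\ell}{\ell}\sum_{i=0}^{r-2}(1-S_\ell)^i. \tag{3.13}$$
Put $T_k^2=\sum_{j\ge k/4}\|(\Delta^ry)^j\|^2$. By (3.11), $T_k\le CD$ and $T_k\to0$.

Suppose that $r\ell+m\le k/4$. Average the square of (3.12) over $k/2\le n\le k$, and then apply (3.13) to $y$. This gives
$$\|d^k\|^2\le\frac Ck\sum_{k/2-m\le j\le k}\|d^j\|^2\le C\Big(\frac{\ell^{2r-2}T_k^2}{k}+\frac{D^2}{\ell^2}\Big).$$
Take $\ell=\lceil\Lambda k^{1/(2r)}\rceil$ with $\Lambda\ge1$. For all $k$ above a threshold depending only on $\Lambda,r,m$,
$$k^{1/(2r)}\|d^k\|\le C\big(\Lambda^{r-1}T_k+D/\Lambda\big).$$
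The choice $\Lambda=1$, with (3.11) for small $k$, gives $\|d^k\|\le CDk^{-1/(2r)}$. Letting $k\to\infty$ and then $\Lambda\to\infty$ gives $\|d^k\|=o(k^{-1/(2r)})$.

Finally,
$$\lambda^{-1}(w^{k-1}-x^k)-Aw^{k-1}+Ax^k\in(A+B)x^k.$$
Since $A$ is $1/\alpha$-Lipschitz, $\operatorname{res}(x^k)\le C\max_{0\le j\le m}\|d^{k-j}\|$. □

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4, $\{x^k\}$ converges weakly to a point of $\mathcal S$.*

*Proof.* Since $\operatorname{res}(x^k)\to0$, all weak sequential cluster points lie in $\mathcal S$. By Opial's lemma, it suffices to show that $\|y^k\|$ converges, in the notation (3.10).

Write $U=1+\sum a_j|1-z^j|^2$, $V=1+\sum a_j'|1-z^j|^2$ and $\Delta_j=1-z^j$. The two monotone pairs give
$$\Sigma_k:=\|u^k\|^2-\|v^k\|^2+2\langle b^k,y^k\rangle+\sum_ja_j\big(\|(\Delta_ju)^k\|^2-\|(\Delta_jv)^k\|^2\big)+2\sum_ja'_j\langle(\Delta_jb)^k,(\Delta_jy)^k\rangle\ge0.$$
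Put
$$q=v-y,\qquad\Gamma_k=\|y^k\|^2-\sum_{i=1}^m\theta_i\|y^{k-i}\|^2.$$
Then $b=q+\gamma(u-y)$, and the first three terms of $\Sigma_k$ equal
$$\|u^k-y^k\|^2-\|q^k\|^2+2(1+\gamma)\langle u^k-y^k,y^k\rangle.$$
For large $k$ we have $u^k=(Py)^k$, and therefore
$$2\langle u^k-y^k,y^k\rangle=\Gamma_{k-1}-\Gamma_k-\sum_iP_i\|y^k-y^{k-i}\|^2.$$
Every remaining term can be expressed through $d=\Delta y$ and $q$. Consequently, for large $k$,
$$\Sigma_k=(1+\gamma)(\Gamma_{k-1}-\Gamma_k)-Q_k, \tag{3.14}$$
where $Q_k$ is a fixed linear combination of inner products of finitely many $d^{k-j}$ and $q^{k-j}$.

Identity (3.14) is algebraic and holds for arbitrary sequences $y,v$ with $u=Py$. Substitute $y^k=\xi z^{-k}$ and $v^k=\eta z^{-k}$ in $\mathbb C$, with $z\in\mathbb T$. Then $\Gamma_k$ is constant, and
$$Q_k=\frac{|U\eta-V\xi|^2}{U}+V\Psi|\xi|^2\ge c\,|(Uq+Xd)^k|^2.$$
Here $X=(U-V)/(1-z)$ is a Laurent polynomial, because $U(1)=V(1)$. For $z\ne1$, the amplitudes $((1-z)\xi,\eta-\xi)$ of $(d,q)$ range over all of $\mathbb C^2$. Parseval's identity, applied in each coordinate of $H$, now gives
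$$\sum_{k\in\mathbb Z}\big(Q_k-c\|(Uq+Xd)^k\|^2\big)\ge0$$
for all finitely supported $H$-valued sequences $d,q$.

Apply this to the actual sequences $d,q$, set to zero outside $K<k\le K'$, with $K$ large. The resulting sum differs from the untruncated sum over $K<k\le K'$ only in boundedly many terms near each end. By (3.14),
$$(1+\gamma)(\Gamma_{K'}-\Gamma_K)+c\sum_{K<k\le K'}\|(Uq+Xd)^k\|^2\le C(\varepsilon_K+\varepsilon_{K'}), \tag{3.15}$$
where $\varepsilon_K=\sum_{|l-K|\le L}(\|d^l\|^2+\|q^l\|^2)$ for a fixed $L$.

The sequences $y$ and $q$ are bounded, so (3.15) implies $(Uq+Xd)^k\to0$. Since $d^k\to0$, we get $(Uq)^k\to0$. The Fourier coefficients of $1/U$ are summable, and thus $q^k\to0$. Hence $\varepsilon_K\to0$, and (3.15) gives $\limsup\Gamma_k\le\liminf\Gamma_k$. Finally, $\Gamma_k=\mu\|y^k\|^2+o(1)$, and $\mu>0$ by Lemma 3.1. So $\|y^k\|$ converges. □

**Theorem 3.1.** *Let $m=2$, $\theta,\delta\in\mathbb R$ and $\alpha,\lambda>0$.*

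(i) *Algorithm 1 converges weakly to a solution for every problem satisfying Assumption 3.1 and all initial points if and only if (1.3) holds. If (1.3) fails, convergence fails for a linear problem in $\mathbb R^2$.*

(ii) *Let (1.3) and Assumption 3.1 hold, and let $r$ be as in Lemma 3.2. Then (3.9) holds, and*
$$\|x^k-x^{k-1}\|+\operatorname{res}(x^k)=o\big(k^{-1/(2r)}\big).$$
*In particular, the rate is $o(k^{-1/2})$ unless (3.5) holds.*

(iii) *Under (1.3), this exponent is sharp. For every sufficiently large $k$, there are a linear problem in $\mathbb R^2$ satisfying Assumption 3.1 and initial points with $D\le1$ for which both $\|x^k-x^{k-1}\|$ and $\operatorname{res}(x^k)$ are at least $ck^{-1/(2r)}$.*

*Proof.* Sufficiency in (i), and all of (ii), follow from Lemmas 3.2, 3.4 and 3.5. If (1.3) fails at $z\in\mathbb T\setminus\{1\}$, Lemma 3.1(i) gives the nonconvergent orbit $z^{-k}$.

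For (iii), note that $h-F$ is smooth near $1\in\mathbb C$. Its radial derivative at $1$ is $(1+\gamma)\mu>0$, and $(h-F)(e^{i\omega})\ge-C\omega^{2r}$. Hence there is $C_0$ such that, for small $\omega>0$,
$$h(z)\ge F(z)\quad\text{at}\quad z=(1+C_0\omega^{2r})e^{i\omega}.$$
Use Lemma 3.1(i) with this $z$ and the orbit $x^j=z^{-j}/2$. For small $\omega$, we have $D\le1$ with $x^*=0$.

Since $P(z)=1+i\mu\omega+O(\omega^2)$, (3.2) shows that $A+B$ is multiplication by $i\mu\omega/\lambda+O(\omega^2)$. Also $|1-z|\ge c\omega$. With $\omega=k^{-1/(2r)}$, we have $|x^k|\ge e^{-C_0}/2$, and both lower bounds follow. □

**Remark 3.1.**

(i) By necessity, (1.3) contains every valid constant-parameter condition for (1.2) on this problem class, including that of [8, Theorem 3.1].

(ii) The exponent cannot be improved even with a problem-dependent constant. Take the Hilbert direct sum of the examples in (iii) for $k=2^j$, with $j$ large, and scale the $j$-th orbit by $1/j$. This single problem has $\operatorname{res}(x^k)\ge ck^{-1/(2r)}/\log k$ along $k=2^j$.

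Lemmas 3.3–3.5 hold for every $m$. The next theorem shows that Lemma 3.2 does not extend to every $m$.

**Theorem 3.2.** *For every $\lambda\in(0,2\alpha)$, there are $m$ and $\theta_1,\dots,\theta_m\in\mathbb R$ satisfying Assumption 3.2 for which Algorithm 1 has a nonconstant periodic orbit on a finite-dimensional problem satisfying Assumption 3.1.*

*Proof.* Here $\gamma>0$. The set
$$\Omega=\{w\in\mathbb C:|w|<1+\gamma(1-\operatorname{Re}w)\}$$
is open and convex. It contains $0$ and $\mathbb T\setminus\{1\}$. Its boundary contains $1$ and $\pm i\varrho$, where $\varrho=1+\gamma$. Assumption 3.2 says that $P(\mathbb T\setminus\{1\})\subset\Omega$.

*Step 1: target values.* Choose $\eta$ with $(1+\varrho)/2<\eta<\sqrt{(1+\varrho^2)/2}$, and put
$$\chi_1(w)=|w|^2-\eta^2,\qquad\chi_2(w)=\eta-1-\gamma(1-\operatorname{Re}w).$$
Then $\chi_a(1)+\chi_a(\pm i\varrho)>0$ for $a=1,2$.

Let $p\equiv1\pmod4$ be prime, and let $z_l=e^{2\pi il/p}$ for $1\le l<p$. Put $\xi_l=1$ if $l$ is a quadratic residue. For a nonresidue, put $\xi_l=i\varrho$ if $l<p/2$ and $\xi_l=-i\varrho$ otherwise. Since $-1$ is a residue, $\xi_{p-l}=\bar\xi_l$.

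For $1\le j<p$, the quadratic Gauss sum shows that the sum of $z_l^j$ over the residues $l$ is $(-1\pm\sqrt p)/2$. Therefore, for $p$ large,
$$\sum_l|1-z_l^j|^2\chi_a(\xi_l)=(p\mp\sqrt p)\chi_a(1)+(p\pm\sqrt p)\chi_a(i\varrho)>0\qquad(a=1,2).$$
Fix such a $p$. Multiply all $\xi_l$ by a number slightly smaller than $1$. They then lie in $\Omega$, and these finitely many sums remain positive.

*Step 2: the polynomial.* We use a standard averaging device for peak functions. For each $\varepsilon\in(0,1)$, there is a real polynomial $\varphi$ with $\varphi(1)=1$ such that, on $\mathbb T$,
$$\operatorname{dist}(\varphi(z),[0,1])\le\varepsilon,\qquad|\varphi(z)|\le\varepsilon\ \text{ if }|z-1|\ge\varepsilon.$$
To construct it, start with $\varepsilon_0=\varepsilon$. Successively choose a power $\varphi_i$ of $(1+z)/2$ with $|\varphi_i|\le\varepsilon/2$ for $|z-1|\ge\varepsilon_{i-1}$. Then choose $\varepsilon_i\in(0,\varepsilon_{i-1})$ with $|\varphi_i-1|\le\varepsilon/2$ for $|z-1|\le\varepsilon_i$. At each $z$, all but at most one of the values $\varphi_i(z)$ lie within $\varepsilon/2$ of $0$ or $1$, and all have modulus at most $1$. So the average of the first $\lceil2/\varepsilon\rceil$ of them has the required properties.

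Set
$$P(z)=z+\sum_l(\xi_l-z_l)\frac{z(1-z)^2}{z_l(1-z_l)^2}\,\varphi(z/z_l).$$
This polynomial is real, with $P(0)=0$ and $P(1)=1$. It therefore corresponds to some $\theta_1,\dots,\theta_m$.

Let $z\in\mathbb T$; the constants below do not depend on $\varepsilon$. If $|z-z_l|<\varepsilon$ for some $l$, then $P(z)$ is within $C\varepsilon$ of the compact segment $[z_l,\xi_l]\subset\Omega$. Otherwise $|P(z)-z|\le C\varepsilon t$, so $F-h\ge(\gamma-C\varepsilon)t$. Also $|P(z_l)-\xi_l|\le C\varepsilon$. For small $\varepsilon$, Assumption 3.2 therefore holds, and
$$\sum_l|1-z_l^j|^2\chi_a(P(z_l))>0\qquad(1\le j<p,\ a=1,2). \tag{3.16}$$
Summing over $j$ also gives $\sum_l\chi_a(P(z_l))>0$.

*Step 3: the cycle.* In the real Hilbert space $\mathbb C^{p-1}$, put $x^k=(z_l^{-k})_l$. Then $w^{k-1}=(P(z_l)z_l^{-k})_l$. Prescribe
$$N0=0,\qquad Nw^{k-1}=\eta x^k,\qquad0\in B0,\qquad(\eta-1-\gamma)x^k+\gamma w^{k-1}\in2\alpha Bx^k.$$
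For $a=1$, (3.16) is the nonexpansiveness inequality between times $k$ and $k-j$. For $a=2$, it is the monotonicity inequality. The summed inequalities give the corresponding comparisons with the origin.

Extend $N$ to a nonexpansive map and $B$ to a maximal monotone operator, and put $A=(I-N)/(2\alpha)$. Then $0\in\mathcal S$, and the nonconstant $p$-periodic sequence $\{x^k\}$ satisfies (3.1). □

The gradient of a convex function is $1/L$-co-coercive whenever it is $L$-Lipschitz [2]. Theorem 3.1 therefore applies to the proximal gradient method.

**Corollary 3.1.** *Let $\Phi_1:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, $L>0$. Let $\Phi_2$ be proper, convex and lower semicontinuous, and suppose that $\Phi_1+\Phi_2$ has a minimizer. If (1.3) holds with $\alpha=1/L$, then (1.2) with $A=\nabla\Phi_1$ and $B=\partial\Phi_2$ converges weakly to a minimizer, with the rate of Theorem 3.1(ii).*

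Necessity and sharpness are not asserted for this smaller class.

## 4. Examples

All examples have $m=2$ and follow from (3.4) in exact arithmetic. Since $F=1$ at $t=0$, continuity shows that (1.3) is equivalent to $F^2-h^2>0$ on $(0,2]$.

**Example 4.1 (beyond averagedness).** Let $(\theta,\delta,\lambda)=(1/2,-1/4,2\alpha/3)$. With $s=1+2t/5$,
$$\frac{F^2-h^2}{t}\ge\frac{2Fs-s^2-h^2}{t}=3.375-6.46t+1.6t^2+1.6t^3.$$
This cubic is convex on $[0,2]$. At $t=7/8$ its value is $0.019375$ and its slope is $0.015$, so it is positive on $[0,2]$. The method therefore converges, with $r=1$.

The averagedness constant used in [8] is $2\alpha/(4\alpha-\lambda)=3/5$. Multiplication by $1/P(i)=(6-10i)/17$ is $3/5$-averaged on $\mathbb C$, because
$$\Big|\frac{6-10i}{17}-\frac25\Big|^2=\frac{2516}{7225}<\frac9{25}.$$
With this map in place of $T$, the same inertial iteration has the cycle $x^k=i^{-k}$. So convergence at this triple cannot follow from averagedness alone.

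**Example 4.2 (a step beyond $2\alpha$).** Let $(\theta,\delta,\lambda)=(-2/5,-1/5,5\alpha/2)$. Then
$$f=-\tfrac1{25}(16-14t+4t^2),\qquad F^2-h^2=t^2\Big(\tfrac8{25}(2-t)+f^2\Big).$$
The bracket is positive on $[0,2]$. The method converges, and the sharp exponent is $1/4$.

**Example 4.3 (exponent $1/6$).** Let $a\in(0,1/12)$ be the smaller root of $180a^2-95a+6=0$, and take $(\theta,\delta,\lambda)=(1/3+a,-a,9a\alpha)$. Then $\gamma>0$, and $E=2a+(2/3-8a)t+4at^2$ has positive coefficients.

In $F^2-h^2$, the coefficient of $t$ is zero. The coefficient of $t^2$ is $4(180a^2-95a+6)/(81a)=0$, and those of $t^3,\dots,t^6$ are positive. The method converges, with $r=3$.

**Example 4.4.** The experiments in [8] use $(\theta,\delta)=(0.49,-0.5)$, which lies outside the hypotheses of the theorem there. For this pair, $E=2.03-4.02t+2t^2>0$ on $[0,2]$. Since $|P|-\operatorname{Re}P=O(t)$, all sufficiently small steps satisfy (1.3). On the other hand, $P(i)=0.99(1+i)$, so convergence on every solvable problem (1.1) requires $\lambda<0.049\alpha$.

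## 5. Conclusion

For constant parameters, (1.3) describes exactly when the two-step inertial forward-backward method converges weakly on all solvable problems (1.1). The multiplicity of one root of an explicit polynomial gives the sharp last-iterate exponent throughout that region. With more inertial terms, the planar condition remains necessary and a certificate remains sufficient, but the planar condition alone can fail to give convergence. We have not determined the smallest number of terms for which this happens.
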